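# The Worst-Case Price of Security Is Hard to Approximate Beyond Its Trivial Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of security is the ratio between the costs of preventive $N-1$ secure dispatch and ordinary economic dispatch. Hajiesmaili, Cai, and Mallada found its worst case for two buses and proposed extending the analysis to networks with one cheap and one expensive region. If the two regions have unit costs $1$ and $\rho$, the worst case trivially lies in $[1,\rho]$. We show that this interval cannot be narrowed in polynomial time unless P = NP. In the DC model with single-line outages and parallel lines allowed, for every fixed $\rho>1$ and small $\varepsilon>0$, it is NP-hard to distinguish networks whose worst-case price of security is at most $1+\varepsilon$ from those where it is at least $\rho-\varepsilon$. This holds when generation capacities are arbitrary, when they cover local demand, and when they are unlimited. We also construct $n$-bus networks with unlimited capacities where the worst case is nearly $\rho$, yet every price above $1+\varepsilon$ requires demand at $n-3$ or more cheap buses.

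## I. INTRODUCTION

A power system must be operated cheaply and must survive the loss of a component. Preventive security-constrained economic dispatch (SCED) selects one dispatch that respects the line limits before and after each outage [2]. Corrective formulations let the operator redispatch once the outage has occurred [3]. Choosing between them, or deciding where to reinforce a network, requires knowing how much preventive security can cost.

Hajiesmaili, Cai, and Mallada [1] measure this cost by the *price of security*, and maximize it over demands and generation capacities. For two buses joined by two lines, with unit costs $1$ and $\rho$, they prove that the maximum is

$$\rho-(\rho-1)\,f^{\rm sc}/f^{\rm ed},\tag{1}$$

where $f^{\rm sc}$ and $f^{\rm ed}$ are the largest transfers with and without security constraints. The maximum is attained with no demand on the cheap side. Their experiments on five buses show similar behavior, although the worst demand is harder to locate. They suggest networks with two regions as the next case to solve, with an effective maximum flow between the regions as the key quantity.

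We know of no complexity result for this problem. Related work bounds the optimal value of SCED [4] and reduces the worst-case sensitivity of dispatch to a search over binding constraints [5]. Line switching in DC networks is NP-hard [6], as is the worst optimal value of a linear program with interval right-hand sides [7]. These results do not cover the price of security. Here the topology is fixed, two linked linear programs are compared, and the load and capacity of *every* bus are free, including those of any auxiliary bus that a reduction introduces.

In this paper, we show that the two-region problem admits no nontrivial polynomial-time approximation unless P = NP. Hence no efficiently computable notion of effective flow makes (1) even approximately exact on all two-region networks. We prove this for the instances considered in [1], and for two restricted classes modeled on the experiments there. For the unrestricted class, hardness persists even when scaling any feasible injection vector by $1-\varepsilon$ makes it secure.

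The form of the result follows Roughgarden [8], who showed that a trivial algorithm is optimal for detecting Braess's paradox. Like his, one of our reductions starts from directed disjoint paths. The other two encode a hard problem in a nearly singular submatrix, an idea used by Khachiyan [9] and Tunçel [10] for determinants and condition measures.

Finally, we give an explicit family in which a negligible amount of cheap-side demand raises the price of security from almost $1$ to almost $\rho$.

## II. SYSTEM MODEL

### A. Power System

A network is a connected multigraph without bridges. Each line has a positive susceptance and a positive flow limit. A vector $x$ of bus injections is *balanced* if its entries sum to zero. It then determines line flows through the DC power flow equations.

An instance $\omega=(\bar q,d)\ge0$ specifies a generation capacity and a demand at each bus. Its total demand $D=\sum_v d_v$ is assumed positive. The available injections are

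$$\mathcal X(\omega)=\{x\text{ balanced}:\ -d\le x\le\bar q-d\}.$$

In a *two-region network*, each bus is either cheap, with unit cost $\alpha_v=1$, or expensive, with $\alpha_v=\rho>1$.

### B. Economic Dispatch With and Without Security Constraints

Let $\mathcal P$ be the set of balanced injections that respect all line limits. Let $\mathcal S\subseteq\mathcal P$ consist of those that also respect them after the outage of any one line. Both sets are convex and contain $0$. The optimal costs are

$$c_{\rm ed}(\omega)=\min_{x\in\mathcal P\cap\mathcal X(\omega)}\alpha^{\mathsf T}(x+d),\qquad c_{\rm sc}(\omega)=\min_{x\in\mathcal S\cap\mathcal X(\omega)}\alpha^{\mathsf T}(x+d).$$

### C. Price of Security

**Definition 1** ([1]). The price of security of an instance is $\mathsf{PoS}(\omega)=c_{\rm sc}(\omega)/c_{\rm ed}(\omega)$. For a class $\Omega'$ of instances, $\mathsf{PoS}(\Omega')=\sup_{\omega\in\Omega'}\mathsf{PoS}(\omega)$.

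We consider three classes:

- $\Omega$ contains all instances for which both problems are feasible. This is the class defined in [1].
- $\Omega_{\rm loc}$ contains those with $\bar q\ge d$, so that every bus can supply itself.
- $\Omega_\infty$ contains those with $\bar q_v\ge D$ for all $v$, so that capacities are irrelevant.

Although $\Omega_\infty\subseteq\Omega_{\rm loc}\subseteq\Omega$, hardness for one class does not directly give hardness for another. Shrinking the class can remove the instances with a high price, and enlarging it can create new ones.

Let $E_{\rm ed}$ and $E_{\rm sc}$ be the total expensive generation at the two optima. Define the *displaced share* $\varphi(\omega)=(E_{\rm sc}-E_{\rm ed})/D\in[0,1]$.

**Lemma 1.** *In a two-region network, $1\le\mathsf{PoS}(\omega)\le\rho$. Let $N\ge\rho^2/\varepsilon$. If $\varphi(\omega)\le1/N$, then $\mathsf{PoS}(\omega)\le1+\varepsilon$. If $\varphi(\omega)\ge1-1/N$, then $\mathsf{PoS}(\omega)\ge\rho-\varepsilon$.*

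## III. ANALYSIS OF TWO-REGION TOPOLOGIES

Fix rationals $\rho>1$ and $0<\varepsilon<(\rho-1)/2$. Each construction uses an integer $N\ge\max\{100,\rho^2/\varepsilon\}$, of polynomial magnitude, and the constants

$$\kappa=N^{-10},\qquad\eta=N^{-17}.$$

Proofs are collected in the Appendix.

### A. Building Blocks

We assemble networks from two kinds of *links*. Each link $\ell$ has a rating $f_\ell^{\rm ed}\ge1$ and a secure rating $f_\ell^{\rm sc}$.

- A *corridor* $(B,C)$ consists of $K$ parallel lines, each with susceptance $B/K$ and limit $C/K$. Its ratings are $f^{\rm ed}=C$ and $f^{\rm sc}=C(1-1/K)$.
- A *tie* $(C,C')$, where $0<C'<C$, consists of two parallel lines with limits $C'$ and $C$. Their susceptances are in the ratio $C':(C-C')$, and the smaller equals $\beta$. Its ratings are $f^{\rm ed}=C$ and $f^{\rm sc}=C'$. The *standard tie* is $(1,1-\kappa)$.

A tie is a copy of the two-bus system of [1]. (The inequality $f^{\rm ed}\le2f^{\rm sc}$ noted there holds for equal limits but not in general. It is not needed for (1).)

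Each tie joins a *satellite* bus to an *anchor* bus. A satellite lies on only one tie, so the ties form a forest. With $\Lambda=\sum_\ell f_\ell^{\rm ed}$, we set

$$K=\lceil8\Lambda/\eta\rceil,\qquad\beta=K\sum_{\text{corridors}}B.$$

The *ideal flow* $F(x)$ of a balanced injection treats ties as having infinite susceptance. Thus the ends of a tie have equal angles, a corridor carries $B$ times its angle difference, and conservation determines the tie flows. The map $F$ is linear. Conversely, any such angles and any tie flows define a balanced injection.

**Lemma 2.** *For every balanced $x$:*

1. *$|F_\ell(x)|\le\|x\|_1/2$. In particular, $|F_\ell(x)|\le D$ for $x\in\mathcal X(\omega)$.*
2. *If $x\in\mathcal P$, then $|F_\ell(x)|\le f_\ell^{\rm ed}+\eta$ for all $\ell$. If $x\in\mathcal S$, then $|F_\ell(x)|\le f_\ell^{\rm sc}+\eta$ for all $\ell$.*
3. *If $|F_\ell(x)|\le f_\ell^{\rm ed}-\eta$ for all $\ell$, then $x\in\mathcal P$. If $|F_\ell(x)|\le f_\ell^{\rm sc}-\eta$ for all $\ell$, then $x\in\mathcal S$.*

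Corridors satisfy $f^{\rm sc}\ge f^{\rm ed}-\eta$. Both corridors and standard ties satisfy $f^{\rm sc}\ge(1-\kappa)f^{\rm ed}$. Since

$$(1-N^{-2})(c+\eta)\le(1-\kappa)c-\eta\qquad(c\ge1),\tag{2}$$

scaling a feasible injection by $1-N^{-2}$ meets the security test of Lemma 2(3) on all such links.

### B. Impact of Demands

We begin with unlimited capacities. Take a loopless directed multigraph $(W,A)$, distinct vertices $h,s$, and a marked arc $a^*$. Let $N\ge|W|+|A|$, $p=N^3$, and $T=N^{14}$.

Network $\mathcal N_1$ has bus set $W\cup A$, and $h$ is its only expensive bus. Its links are:

- a corridor $(T,2T)$ from $s$ to $h$;
- a corridor $(N^8,2N^8)$ from every $i\in W\setminus\{h,s\}$ to $h$;
- for each arc $a=(i,j)$, a corridor $(p,2p)$ from $a$ to $j$, and a tie from the satellite $a$ to the anchor $i$.

The tie of $a^*$ is $(2p,1-\kappa)$. All other ties are standard.

**Lemma 3.** *In $\mathcal N_1$:*

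1. *If some simple directed $h$–$s$ path uses $a^*$, then some $\omega\in\Omega_\infty$ has $\varphi(\omega)\ge1-1/N$.*
2. *Let $\omega\in\Omega_\infty$, and give each arc $a$ the length $1+d_a$. If there is no $h$–$s$ path, or if some shortest one avoids $a^*$, then $\varphi(\omega)\le1/N$.*

In effect, the demands set the arc lengths, and the length of a shortest path limits the import of cheap power. Security is costly only when the demands force that path through the marked arc.

### C. Impact of Generation Capacities

For the other two classes we start from Set Cover, which is NP-complete [11]. Given $Y_1,\dots,Y_m\subseteq\{1,\dots,\nu\}$ and $1\le k\le m$, it asks whether $k$ of the sets cover $\{1,\dots,\nu\}$.

Form a bipartite graph with vertex set $I=I^+\cup I^-$ and edge set $J$, where

$$I^+=\{0,1,\dots,\nu\},\qquad I^-=\{Y_0,Y_1,\dots,Y_m\}.$$

Join $0$ to every vertex of $I^-$, including the new vertex $Y_0$. Join each $i\ge1$ to the sets that contain it. Put $\sigma_a=\pm1$ for $a\in I^\pm$, and assign the weights

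$$w_i=m+1\ \ (i\in I^+),\qquad w_{Y_j}=1\ \ (j\ge1),\qquad w_{Y_0}=(m+1)(\nu+1)-k.$$

Call a nonempty $U\subseteq I$ *neutral* if it induces a connected subgraph and $\sum_{a\in U}\sigma_aw_a=0$.

**Lemma 4.** *A neutral set exists if and only if a cover by $k$ sets exists. Every neutral set contains $0$ and $Y_0$.*

For a parameter $0<\gamma\le1/2$, let $\hat w_0=w_0+\gamma$ and $\hat w_a=w_a$ otherwise. Write $b(U)=\sum_{a\in U}\sigma_a\hat w_a$. For nonempty connected $U$,

$$b(U)=\gamma\ \text{ if $U$ is neutral},\qquad|b(U)|\ge\tfrac12\ \text{ otherwise}.\tag{3}$$

Choose $N\ge|I|+|J|$ and $N\ge1+\sum_aw_a$. Then $M:=\sum_a\hat w_a$ lies in $[1,N]$.

The next two networks share a frame, with parameters $T$ and $g_a\ge0$ such that $G:=\sum_{a\in I}g_a\le1/2$. Its buses are $\{h,s\}\cup I\cup J$, and $s$ is the only cheap bus. Call a corridor *wide* if its rating is $2N^2T$. The links are:

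- a standard tie from each satellite $a\in I$ to the anchor $h$;
- wide corridors of susceptance $1/2$ from each $v\in J$ to its two ends in $I$;
- a corridor $(1-G,2T)$ from $s$ to $h$;
- a wide corridor of susceptance $g_a$ from $s$ to $a$, whenever $g_a>0$.

Network $\mathcal N_2$ is the frame with $T=N^3$, $\gamma=\kappa$, and $g_a=g\hat w_a$, where $g=N^{-5}$. Let $\bar q^*$ equal $2T$ at $h$ and $s$, equal $4$ on $J$, and vanish on $I$.

**Lemma 5.** *In $\mathcal N_2$ we have $(1-N^{-2})\mathcal P\subseteq\mathcal S$. If a neutral set exists, then some $(\bar q^*,d)\in\Omega$ has $\varphi\ge1-1/N$. Otherwise every $\omega\in\Omega$ has $\varphi(\omega)\le1/N$.*

Here, loads can push the ties of a neutral set to their secure ratings. Cheap generation adds a very small stress that no redispatch can remove, and this stress blocks almost all of that generation.

Network $\mathcal N_3$ starts from the frame with $T=N^{11}$, $\gamma=N^{-4}$, $g_0=g=N^{-8}$, and all other $g_a=0$. It has two further expensive buses $o$ and $o'$. Bus $o$ has a wide corridor of susceptance $\hat w_a/M$ to each $a\in I$. Bus $o'$ is a satellite of $o$, with tie $(2N^8,N^5)$.

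**Lemma 6.** *In $\mathcal N_3$, if a neutral set exists, then some $\omega\in\Omega_{\rm loc}$ has $\varphi(\omega)\ge1-1/N$. Otherwise every $\omega\in\Omega_{\rm loc}$ has $\varphi(\omega)\le1/N$.*

In this network, a neutral set can make cheap generation depend on a counterflow through the tie at $o'$, which is allowed only when security is ignored.

Lemmas 3, 5, and 6 give the main result.

**Theorem 1.** *Fix rationals $\rho>1$ and $0<\varepsilon<(\rho-1)/2$, and let $\Omega'$ be $\Omega$, $\Omega_{\rm loc}$, or $\Omega_\infty$. For two-region networks with parallel lines allowed, it is NP-hard to distinguish*

$$\mathsf{PoS}(\Omega')\le1+\varepsilon\qquad\text{from}\qquad\mathsf{PoS}(\Omega')\ge\rho-\varepsilon.$$

*This holds when one region is a single bus and all data are rationals with polynomially bounded numerators and denominators. For $\Omega$, it holds even if $(1-\varepsilon)\mathcal P\subseteq\mathcal S$, and even if the capacities are given and only the demand varies.*

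By Lemma 1, every instance is within a factor $\rho$ of the worst case. Unless P = NP, no polynomial-time algorithm achieves a smaller constant factor, either for the value or for the instance. Likewise, every polynomial-time upper bound is at least $\rho-\varepsilon$ on some network whose true value is at most $1+\varepsilon$.

## IV. AN EXPLICIT EXAMPLE

With two buses and ample cheap capacity, demand on the cheap side can only lower the price of security [1, Lemma 2], and one load suffices for the worst case. Both properties can fail by nearly the largest possible margin, with no complexity assumption.

**Corollary 1.** *For $\rho,\varepsilon$ as above and every $n\ge4$, there is a series-parallel two-region network with $n$ buses, one of them expensive, such that $\mathsf{PoS}(\Omega_\infty)\ge\rho-\varepsilon$. Every $\omega\in\Omega_\infty$ with $\mathsf{PoS}(\omega)>1+\varepsilon$ has positive demand at $n-3$ or more cheap buses. A price of at least $\rho-\varepsilon$ is attained with at most an $\varepsilon$ fraction of the demand on the cheap side.*

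A search that sets the cheap-side demand to zero therefore reports at most $1+\varepsilon$ on this network.

## V. CONCLUSIONS AND FUTURE DIRECTIONS

For two-region DC networks, the bounds $1$ and $\rho$ on the worst-case price of security are the best that polynomial time can guarantee, unless P = NP. The same applies to the cost ratio between preventive dispatch and corrective dispatch with free, unrestricted redispatch, since the latter costs $c_{\rm ed}$.

Our networks use many parallel lines, and their parameters span a large, though polynomial, range. They are not models of typical grids. We leave open the complexity for planar networks and for networks whose susceptances and limits differ only by constant factors.

## APPENDIX

### A. Proof of Lemma 1

We have $D\le c_{\rm ed}\le c_{\rm sc}\le\rho D$ and $c_{\rm sc}-c_{\rm ed}=(\rho-1)\varphi D$. Hence

$$\frac{\rho}{\rho-(\rho-1)\varphi}\le\mathsf{PoS}(\omega)\le1+(\rho-1)\varphi.$$

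If $\varphi\le1/N$, the right side is at most $1+\varepsilon$. If $\varphi\ge1-1/N$, the left side is at least $\rho-\rho(\rho-1)/N\ge\rho-\varepsilon$. ∎

### B. Proof of Lemma 2

Angles decrease strictly along a corridor in the direction of its flow and are constant along ties. The ties form a forest, so the ideal flow has no directed cycle. Decomposing it into paths gives the first bound in part 1. For $x\in\mathcal X(\omega)$, the negative entries total at most $D$ in absolute value, which gives the second. True DC flows are also acyclic and obey the same bounds.

Each hypothesis in parts 2 and 3 routes $x$ with at most $f_\ell^{\rm ed}$ on each link. Thus $\|x\|_1\le2\Lambda$. Fix the intact network or any single outage. Let $f$ be the true total flows on the links, so that $|f_\ell|\le\Lambda$. We claim that $|f_\ell-F_\ell(x)|\le\eta$.

The angle difference across a tie is at most $\Lambda/\beta$. Replace the angle of each satellite by that of its anchor. Let $\tilde f$ be $B$ times the new angle difference on each corridor, and let $\tilde f=f$ on ties. At most one corridor has lost a line, so

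$$\|\tilde f-f\|_1\le\frac{2\Lambda}{\beta}\sum_{\text{corridors}}B+\frac{\Lambda}{K-1}\le\frac{4\Lambda}{K}\le\frac\eta2.$$

Thus $\tilde f=F(\tilde x)$ for a balanced $\tilde x$ with $\|\tilde x-x\|_1\le\eta$. Part 1 gives $|F_\ell(\tilde x-x)|\le\eta/2$, which proves the claim.

An intact link respects its line limits exactly when its total flow is at most $f_\ell^{\rm ed}$ in absolute value. After losing one of its own lines, it can carry at least $f_\ell^{\rm sc}$, and exactly $f_\ell^{\rm sc}$ for the worst such outage. Parts 2 and 3 follow from the claim. ∎

### C. Proof of Lemma 3

Use ideal angles with $\theta_h=0$. For $a=(i,j)$, let $F_a$ be the tie flow from $a$ to $i$. Let $B_i\ge N^8$ be the susceptance of the corridor from $i\in W\setminus\{h\}$ to $h$. Conservation gives

$$x_a=F_a-p(\theta_j-\theta_i),\qquad x_i=B_i\theta_i+\sum_{a=(j,i)}p(\theta_i-\theta_j)-\sum_{a=(i,j)}F_a.\tag{4}$$

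Both dispatch problems maximize the import $t(x)=-x_h$, and the only bus constraints are $x\ge-d$. Besides the corridor from $s$, at most $N$ links meet $h$, each of rating at most $2N^8$. Therefore

$$t(x)\le T\theta_s+3N^9\qquad(x\in\mathcal P).\tag{5}$$

If all angles and all $F_a$ are nonnegative, then also $t(x)\ge T\theta_s$.

**Part 1.** Put $\theta=1$ on the vertices of the path after $a^*$, and $\theta=0$ on the rest of $W$. Set $F_{a^*}=p$ and all other $F_a=0$. Every link carries at most half its rating, so the resulting injection $x$ lies in $\mathcal P$.

By (4), $x_a=0$ on the arcs of the path, and $x_v\ge-N^4$ at every cheap bus. Set $d_a=0$ on the arcs of the path and $d_v=N^4$ at the other cheap buses. Set $d_h=t(x)\ge T$ and all capacities to $D$. Then $E_{\rm ed}=0$.

Now let $y\in\mathcal S\cap\mathcal X(\omega)$. On each arc of the path, its angles satisfy

$$p(\theta_j-\theta_i)=F_a(y)-y_a\le1-\kappa+\eta\le1.$$

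Hence $\theta_s\le N/p$, and (5) gives $t(y)\le N^{12}+3N^9$. The cheap buses have total demand at most $N^5$, so $D-E_{\rm sc}\le2N^{12}$. Since $D\ge N^{14}$, we obtain $\varphi\ge1-2N^{-2}\ge1-1/N$.

**Part 2.** Let $\lambda_i\in[0,\infty]$ be the distance from $h$ to $i$. Define $x'$ by

$$\theta_i'=\min\{\lambda_i/p,\,2\}\quad(i\in W),\qquad F_a'=1\quad(a\in A).$$

Since $p(\theta_j'-\theta_i')\le1+d_a$ for $a=(i,j)$, we have $x_a'\ge-d_a$. For $i\ne h$ we have $\theta_i'\ge1/p$, so $x_i'\ge N^8/p-2pN\ge0$. Also $t(x')\ge T\theta_s'\ge N^{11}$. Each corridor carries at most its rating, and each tie carries $1$. By (2) and Lemma 2, $(1-N^{-2})x'\in\mathcal S$.

Let $x$ be an optimal economic dispatch, with angles $\theta$. For each unmarked arc,

$$p(\theta_j-\theta_i)=F_a(x)-x_a\le(1+\eta)(1+d_a).$$

Summing along a shortest path that avoids $a^*$ gives $\theta_s\le(1+\eta)\lambda_s/p$. This is trivially true if $\lambda_s=\infty$. The corridor from $s$ gives $\theta_s\le2(1+\eta)$. Hence $\theta_s\le(1+\eta)\theta_s'$, and by (5),

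$$t(x)\le(1+\eta)t(x')+3N^9\le(1+4N^{-2})\,t(x').$$

Let $y=\min\{1-N^{-2},\,d_h/t(x')\}\,x'$. Then $y\in\mathcal S\cap\mathcal X(\omega)$. Either $t(y)=d_h\ge t(x)$, or $t(y)\ge(1-5N^{-2})t(x)$. Since $0\le t(x)\le D$, we get $\varphi\le5N^{-2}\le1/N$. ∎

### D. Proof of Lemma 4

Let $U$ be nonempty. If $Y_0\notin U$, its signed weight is positive when $U$ meets $I^+$, and negative otherwise. If $U$ contains $Y_0$ and $j$ other vertices of $I^-$, its signed weight is

$$k-j-(m+1)\,|I^+\setminus U|.$$

This vanishes exactly when $I^+\subseteq U$ and $j=k$. Such a set is connected exactly when its $k$ sets form a cover. ∎

### E. Common Facts for Lemmas 5 and 6

In both networks, the ideal flow from $s$ to $h$ is $(1-G)x_s$. The flow on the tie from $a\in I$ to $h$ is

$$F_a(x)=x_a+\tfrac12\sum_{v\ni a}x_v+\pi_a(x),\tag{6}$$

where the sum is over the edges $v\in J$ at $a$. In $\mathcal N_2$, $\pi_a(x)=g\hat w_ax_s$. In $\mathcal N_3$,

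$$\pi_a(x)=\hat w_aQ(x)+gx_s\mathbf 1_{a=0},\qquad Q(x)=(x_o+x_{o'})/M,$$

and the tie at $o'$ carries $x_{o'}$.

*Cuts.* Let $\partial U$ be the set of edges with exactly one end in $U$, and let $\sigma_v$ be the sign of that end. Edges inside $U$ cancel, so

$$\sum_{a\in U}\sigma_aF_a(x)=\sum_{a\in U}\sigma_a\big(x_a+\pi_a(x)\big)+\tfrac12\sum_{v\in\partial U}\sigma_vx_v.\tag{7}$$

*Trees.* Suppose $U$ has a spanning tree and $\sum_{a\in U}\sigma_ar_a=0$. Then there are numbers $\xi_v$ on the tree edges such that

$$\tfrac12\sum_{v\ni a}\xi_v=r_a\quad(a\in U),\qquad|\xi_v|\le\sum_{a\in U}|r_a|.\tag{8}$$

Indeed, remove leaves one at a time. The last equation holds because the signed sum is zero. Each $|\xi_v|$ equals twice the absolute value of $\sum\sigma_ar_a$ over either side of $v$, which gives the bound.

*Large demands.* Both dispatch problems maximize $x_s$, so the difference $\Delta$ between their optimal values of $x_s$ equals $\varphi D$. The corridor from $s$ to $h$ gives $|x_s|\le5T$ on $\mathcal P$. If $D>N^2T$, then $\varphi\le10N^{-2}\le1/N$.

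We may therefore assume $D\le N^2T$ when proving upper bounds. The instances constructed below also satisfy this inequality. By Lemma 2(1), every $x\in\mathcal X(\omega)$ then passes both tests of Lemma 2(3) on all wide corridors, so we omit them.

### F. Proof of Lemma 5

All links of $\mathcal N_2$ are corridors or standard ties. The inclusion follows from (2) and Lemma 2.

**Case 1: a neutral set $U$ exists.** Put $y_s=0$. Set $y_v=2$ on edges inside $U$, $y_v=4$ on edges $v\in\partial U$ with $\sigma_v=-1$, and $y_v=0$ on all other edges. For $a\in I$, let

$$d_a=\tfrac12\sum_{v\ni a}y_v-\sigma_a(1-\kappa-\eta)\mathbf 1_{a\in U},\qquad y_a=-d_a.$$

Each $a\in U$ meets an edge inside $U$, so $d_a\ge0$. Set $d_h=T+N$ and all remaining demands to zero. Then $D\le T+5N$.

Choose $y_h$ to balance $y$. We have $F_a(y)=\sigma_a(1-\kappa-\eta)\mathbf 1_{a\in U}$ and $|y_h|\le N$. Thus $y\in\mathcal S\cap\mathcal X(\omega)$ for $\omega=(\bar q^*,d)$, and $\omega\in\Omega$.

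Apply (8) on $U$ with $r_a=-gTw_a$, which gives $|\xi_v|\le1/N$. Obtain $x$ from $y$ by adding $\xi$ on the tree edges, setting $x_s=T$, and rebalancing at $h$. Then

$$F_a(x)=F_a(y)+\kappa gT\mathbf 1_{a=0}\quad(a\in U),\qquad F_a(x)=gTw_a\le1/N\quad(a\notin U).$$

So every $|F_a(x)|\le1-\eta$, and $-T-N\le x_h\le N$. Hence $x\in\mathcal P\cap\mathcal X(\omega)$.

Let $z\in\mathcal S\cap\mathcal X(\omega)$. On $I$ we have $z=y$, since the capacities there are zero. On $\partial U$ we have $\sigma_v(z_v-y_v)\ge0$, since $0\le z_v\le4$. On $U$, Lemma 2(2) gives $\sigma_aF_a(z-y)\le2\eta$. By (3) and (7),

$$g\kappa z_s\le\sum_{a\in U}\sigma_aF_a(z-y)\le2N\eta.$$

Thus $z_s\le1$, and $\varphi\ge(T-1)/(T+5N)\ge1-1/N$.

**Case 2: no neutral set exists.** Suppose that $\omega\in\Omega$ has $\varphi>1/N$. If $D\le1/2$, then Lemma 2 gives $\mathcal X(\omega)\subseteq\mathcal S$ and $\varphi=0$. So $D>1/2$ and $\Delta>1/(2N)$.

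Let $x$ and $y$ be optimal without and with security constraints. Put

$$u=x-y,\qquad\bar x=(x+y)/2,\qquad\tau=N^{-8},\qquad\mu=6\kappa.$$

Note that $u_s=\Delta$ and $2N\mu\le\tau/2\le\Delta/4$. We will perturb $\bar x$ into a secure dispatch that is cheaper than $y$.

Consider the graph on $I$ whose edges are those $v$ with $|u_v|\ge\tau$. Each component $U$ contains a vertex $a$ with $|u_a|\ge\tau$ or $|F_a(u)|\ge\tau$. Otherwise (3) and (7) would give

$$\tfrac14N^{-6}<g\Delta|b(U)|\le\big(2|U|+\tfrac12|\partial U|\big)\tau\le2N^{-7},$$

which is false. Choose one such vertex in each component as its *root*. Modify $\bar x$ in three steps.

1. In each component, apply (8) with $r_a=-\mu\operatorname{sgn}F_a(\bar x)$ at the non-roots. At the root, use the value that makes the signed sum zero. Its absolute value is at most $(|U|-1)\mu$. Add the resulting $\xi_v$ on the tree edges, where $|\xi_v|\le2N\mu$.
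2. At each root with $|u_a|\ge\tau$, adjust the injection so that the total change in $F_a$ is $-\mu\operatorname{sgn}F_a(\bar x)$. The adjustment is at most $N\mu$.
3. By (6), the sum of all injection changes so far equals the sum of the changes in the $F_a$. Its absolute value is at most $2N\mu$. Restore balance at $s$. This changes each $F_a$ by at most $gN\cdot2N\mu\le\mu/2$.

Call the result $z$. Every altered coordinate moves by at most $\tau/2$, and $x$ and $y$ differ by at least $\tau$ in that coordinate. So $z$ lies between $x$ and $y$ coordinatewise, and $z\in\mathcal X(\omega)$. Moreover,

$$y_s+\Delta/4\le z_s\le x_s-\Delta/4.\tag{9}$$

Both $F_a(x)$ and $F_a(y)$ lie in $[-1-\eta,1+\eta]$. At non-roots and at the roots treated in step 2, we therefore have $|F_a(z)|\le1+\eta-\mu/2$. Any other root has $|F_a(u)|\ge\tau$, so $|F_a(\bar x)|\le1+\eta-\tau/2$. For such a root,

$$|F_a(z)|\le1+\eta-\tau/2+N\mu+\mu/2\le1+\eta-\mu/2.$$

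In all cases $|F_a(z)|\le1-\kappa-\eta$.

By (9) and $G\le1/2$, the flow from $s$ to $h$ has absolute value at most $2T+\eta-\Delta/8\le2T-2\eta$. Lemma 2(3) now gives $z\in\mathcal S$. Since $z_s>y_s$, this contradicts the optimality of $y$. ∎

### G. Proof of Lemma 6

**Case 1: a neutral set $U$ exists.** Set $x_s=T$, $x_o=0$, and $x_{o'}=-MN^7$. Then $Q(x)=-N^7$ and $\gamma Q(x)+gT=0$.

By (3), we may apply (8) on $U$ with $r_a=-\pi_a(x)$. Put $x_v=\xi_v$ on the tree edges, so that $|x_v|\le2N^8$, and put $x_v=0$ on the other edges. Set $x_a=0$ on $U$ and $x_a=-\pi_a(x)$ on $I\setminus U$. Balance at $h$. Then all $F_a(x)=0$ and $x_h=-(1-g)T$. The absolute injections outside $\{h,s\}$ total at most $3N^9$.

At every bus, choose $d_v=\max\{-x_v,0\}$ and $\bar q_v=|x_v|$. This instance lies in $\Omega_{\rm loc}$, and $D\le T+3N^9$. The set $\mathcal X(\omega)$ consists of the balanced vectors lying coordinatewise between $0$ and $x$. Since $|x_{o'}|\le N^8$, Lemma 2(3) gives $x\in\mathcal P$.

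Any $z\in\mathcal S\cap\mathcal X(\omega)$ vanishes on $U$, on $\partial U$, and at $o$. It also satisfies $|Q(z)|\le N^5+\eta$. By (7),

$$\gamma Q(z)+gz_s=\sum_{a\in U}\sigma_aF_a(z)\le N.$$

Hence $gz_s\le3N$, that is, $z_s\le3N^9$. Therefore $\varphi\ge(T-3N^9)/(T+3N^9)\ge1-1/N$.

**Case 2: no neutral set exists.** Let $\omega\in\Omega_{\rm loc}$, and let $x$ be an optimal economic dispatch. Let $Z$ be the polyhedron of vectors $z$ such that:

- $z_s=x_s$ and $z_h=x_h$;
- $F_a(z)=F_a(x)$ for all $a\in I$, with $F_a$ given by (6);
- every other coordinate $z_v$ is zero or has the sign of $x_v$.

Summing the equations for the $F_a$ shows that every $z\in Z$ is balanced.

We claim that every vertex $\zeta$ of $Z$ has $|\zeta_{o'}|\le N^5/2$. Suppose $\zeta_{o'}\ne0$. The columns of (6) indexed by the nonzero coordinates of $\zeta$ outside $\{h,s\}$ are linearly independent. The columns of $o$ and $o'$ coincide, so $\zeta_o=0$.

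Consider the graph on $I$ with edges $\{v:\zeta_v\ne0\}$. If every component contained some $a$ with $\zeta_a\ne0$, then by (8) the columns of the support in $I\cup J$ would span $\mathbb R^I$. They could not then be independent of the column of $o'$. So $\zeta$ vanishes on some component $U$, and it vanishes on $\partial U$ by construction. Now (7) reads

$$b(U)Q(\zeta)+gx_s\mathbf 1_{0\in U}=\sum_{a\in U}\sigma_aF_a(x).$$

Using (3) and $|x_s|\le5T$, we obtain $|Q(\zeta)|\le2(5N^3+2N)\le11N^3$. Thus $|\zeta_{o'}|\le11N^4\le N^5/2$, as claimed.

The polyhedron $Z$ contains $x$ and lies in an orthant. Hence $x=z+r$, where $z$ is a convex combination of vertices of $Z$ and $r$ is a recession direction. Both lie in that orthant, so $z$ lies coordinatewise between $0$ and $x$. Because $0\in\mathcal X(\omega)$, both $z$ and $(1-N^{-2})z$ belong to $\mathcal X(\omega)$.

The injections $z$ and $x$ have the same ideal flows on the standard ties and on the corridor from $s$ to $h$. By the claim, the tie at $o'$ carries at most $N^5/2$ under $z$. Thus (2) and Lemma 2 give $(1-N^{-2})z\in\mathcal S$. It follows that $\Delta\le N^{-2}x_s\le N^{-2}D$, so $\varphi\le1/N$. ∎

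### H. Proofs of Theorem 1 and Corollary 1

Given a directed graph and four distinct vertices $h,i,j,s$, it is NP-complete to decide whether there are vertex-disjoint directed paths from $h$ to $i$ and from $j$ to $s$ [12]. Add a marked arc $a^*=(i,j)$. The two paths exist exactly when a simple $h$–$s$ path uses $a^*$. Shortest paths under positive lengths are simple, so Lemmas 1 and 3 prove the theorem for $\Omega_\infty$.

Lemmas 1, 4, and 5 prove it for $\Omega$, including both additional restrictions. Lemmas 1, 4, and 6 prove it for $\Omega_{\rm loc}$. In each reduction, $N$ is polynomial in the input size. The number of lines and all numerators and denominators are polynomial in $N$, so the network can be constructed in polynomial time.

For Corollary 1, take $\mathcal N_1$ with $W=\{h,s\}$ and $n-2$ parallel arcs from $h$ to $s$, one of them marked. This network is series-parallel. Lemma 3(1) gives an instance with price at least $\rho-\varepsilon$, whose cheap-side demand is at most $N^5\le\varepsilon D$. If any of the $n-3$ unmarked arcs has zero demand, it has length $1$ and is a shortest path. Lemmas 3(2) and 1 then give $\mathsf{PoS}(\omega)\le1+\varepsilon$. ∎
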